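# Provably Secure Federated Learning beyond Majority Vote: Malicious Clients Cost Little More than Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble federated learning trains global models on subsamples of $k$ out of $n$ clients and lets them vote. Its known certificates vanish once about $(n/k)\ln 2$ clients are malicious, however accurate the models are. We remove this ceiling by decoding the predictions on all testing examples jointly. Let $E_s$ be the worst error of the voting ensemble when $s$ clients merely drop out. For any base algorithm and any attack by $m\le s/2$ clients, our method has error at most $\kappa E_s$, where $\kappa\le 2$ and $\kappa=1+\Theta(\sqrt{m/s})$. We determine the optimal $\kappa$ exactly.

In particular, if every clean global model has error at most $\varepsilon$, we certify error $(1+o(1))\varepsilon$ against $o(n-k)$ malicious clients, and error $2\varepsilon$ against $(n-k)/2$ of them. Under the same assumption, every rule that treats examples separately can be reduced to guessing by $(n/k)\ln(1/(2\varepsilon))$ clients. We also give a polynomial-time version in which each client joins at most $r$ models. It tolerates $(1-o(1))(n/2k)\ln r$ malicious clients, and the leading constant is optimal.

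## 1 Introduction

In federated learning (McMahan et al. 2017), a server trains a model with the help of clients whose data it never sees. A malicious client can therefore send whatever it likes. Cao, Jia, and Gong (2021) gave a defense that is provably secure against all such behavior. They train a global model on each subsample of $k$ out of $n$ clients and take a majority vote. Their main theorem certifies the predicted label against a bounded number of malicious clients, and it is tight for the majority vote.

However, this number is always below $(n/k)\ln 2$, and later work has the same ceiling. Voting over $n/k$ disjoint groups, as in FLCert-D (Cao et al. 2022) and CARVY-FL (Nakada et al. 2026), certifies at most $n/2k$ clients. The collective certificate of Chen et al. (2022) considers a whole testing dataset, but it is void once the attacker reaches more than half of the models. For any family of $k$-client subsamples, $m>(n/k)\ln 2$ suitably chosen clients do so. These methods can be made more secure only by shrinking $k$, which weakens every model.

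In this work, we propose *joint decoding*, which remains accurate when almost all global models are corrupted. The server looks at the models' predictions on an unlabeled testing dataset. It considers every explanation of them, consisting of a set of malicious clients and a vector of true labels. It then outputs a labeling that is good for all explanations at once. No trusted labels are used.

**Theory:** Our main result bounds the error under $m$ malicious clients by $\kappa E_s$, where $E_s$ is the error under $s\ge 2m$ dropouts (Theorem 1). On a single testing example, it certifies everything that the theorem of Cao, Jia, and Gong does (Corollary 1). No method attains a smaller $\kappa$ (Theorem 2). No per-example rule, whether or not it is a vote, has a comparable guarantee (Theorem 3).

**Algorithm:** Theorem 1, like the theorem it improves, concerns all $\binom nk$ global models. We give a polynomial-time algorithm that trains few models and keeps a factor $1+O(\sqrt{m/s})$ (Theorem 4). Its certified security level is asymptotically optimal for the number of models trained (Theorem 5).

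Our contributions are the following:

- **Theory:** A certificate that extends the security level from $O(n/k)$ up to $(n-k)/2$, with the exact optimal loss in accuracy.
- **Algorithm:** An efficient decoder with an asymptotically optimal trade-off between training cost and security.

The proofs are in the appendices.

## 2 Background on Ensemble Federated Learning

There are $n$ clients $\mathbf C$, $L\ge2$ labels, and testing inputs $\mathbf x_1,\dots,\mathbf x_d$ with labels $y\in[L]^d$. The server knows the inputs but not $y$.

A *labeling* $P=(P_1,\dots,P_d)$ assigns a probability vector on $[L]$ to each input. We identify ordinary labels with point masses. Define
$$\mathrm{err}(P,Y)=\frac1d\sum_{t=1}^d\bigl(1-\langle P_t,Y_t\rangle\bigr).$$
Thus $\mathrm{err}(P,y)$ is the expected testing error when labels are drawn from $P$. If they are drawn independently, Hoeffding's inequality shows that the realized error exceeds this by more than $\sqrt{\ln(1/\alpha)/(2d)}$ with probability at most $\alpha$.

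A *subsample* is a set $S$ of $k$ clients. An arbitrary base algorithm $\mathcal A$ trains a global model on $S$, whose predictions form a labeling $g_S$. These may be hard labels, obtained with a fixed random seed, or label probabilities.

We write $\mathbf C'$ for the clients after a set $B$ of them turns malicious, and $M(\mathbf C')=|B|$. The server then observes labelings $g'_S$. These equal $g_S$ if $S\cap B=\emptyset$ and are arbitrary otherwise. The fraction of subsamples that avoid $m$ given clients is
$$q(m)=\binom{n-m}{k}\Big/\binom nk\le e^{-mk/n}.$$

For one input, let $p_y$ and $p_z$ be the largest and second largest fractions of votes among the clean models. Theorem 1 of Cao, Jia, and Gong (2021) states that the majority vote still predicts $y$ under $m$ malicious clients if
$$p_y-p_z>2-2q(m).\tag{1}$$
They also allow rounded bounds on $p_y$ and $p_z$, in a condition that implies (1). Since (1) requires $q(m)>1/2$, it requires $m<(n/k)\ln2$.

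## 3 Our Joint Decoding

**Defining the dropout error:** Fix $s\le n-k$. For a set $T$ of $s$ clients, let $h_T\in[L]^d$ be the majority vote among the subsamples disjoint from $T$. That is, $h_T$ selects the label of largest average probability, with ties going to the smallest label. The *dropout error* is
$$E_s=\max_{|T|=s}\mathrm{err}(h_T,y).$$
It depends only on the clean models. Let $h'_T$ be the same vote computed from the observed models. Then $h'_T=h_T$ whenever $T$ contains all malicious clients.

**Defining the decoder:** An *explanation* is a pair $(B,z)$, where $B$ is a set of $m$ clients and $z\in[L]^d$. Its *residual* is
$$R(B,z)=\max_{T\supseteq B,\ |T|=s}\mathrm{err}(h'_T,z).$$
The server can compute every residual, and the true explanation has residual at most $E_s$.

Let $j=\lfloor s/m\rfloor$. The client sets of any $j$ explanations fit into one $T$. So any $j$ explanations with small residuals have labels close to a common vector $h'_T$. We will deduce that *all* such explanations are close to a common labeling.

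The loss in this step is the following constant. For a distribution $p$ on $[L]$, let $\hat p$ be the empirical distribution of $j$ independent draws from $p$. Put
$$\varphi_p(j)=1-\mathbb E\max_\ell\hat p_\ell,\qquad \kappa_{L,j}=\sup_p\frac{1-\max_\ell p_\ell}{\varphi_p(j)},\tag{2}$$
where the supremum excludes point masses. Our ensemble outputs a labeling
$$H(\mathbf C')\in\arg\min_Q\ \max_{(B,z)}\ \bigl[\mathrm{err}(Q,z)-\kappa_{L,j}R(B,z)\bigr].\tag{3}$$
The decoder uses $m$ and $s$, but it does not need to know $E_s$.

**Theorem 1.** *Let $\mathcal A$ be any base algorithm, let $m\ge1$ and $2m\le s\le n-k$, and let $j=\lfloor s/m\rfloor$. For every testing dataset and every $y$,*
$$\mathrm{err}(H(\mathbf C'),y)\le\kappa_{L,j}\,E_s\qquad\text{for all }\mathbf C'\text{ with }M(\mathbf C')\le m.$$
*Moreover,*
$$\kappa_{L,j}\le\min\Bigl\{2,\frac1{1-j^{-1/2}}\Bigr\},\qquad \kappa_{2,j}=\frac1{1-\beta_j},\quad\text{where }\beta_j=\binom{2\lfloor j/2\rfloor}{\lfloor j/2\rfloor}4^{-\lfloor j/2\rfloor}.$$

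For example, $\kappa_{2,j}$ equals $2$, $8/5$ and $16/11$ at $j=2,4,6$. Since $\kappa_{L,j}\ge\kappa_{2,j}$ and $\beta_j=\Theta(j^{-1/2})$, we have $\kappa_{L,j}=1+\Theta(j^{-1/2})$ uniformly in $L$.

**Deriving the certified security level:** Theorem 1 certifies error $2E_s$ against $\lfloor s/2\rfloor$ malicious clients. It certifies error $(1+\eta)E_s$ against $\lfloor s/\lceil(1+1/\eta)^2\rceil\rfloor$ of them.

The proof uses only that the clients in $T$ cannot affect $h_T$. So the theorem also holds when $h_T$ is the average of the $g_S$ with $S\cap T=\emptyset$. Suppose that all but a $\delta$ fraction of the clean models have error at most $\varepsilon$. For the average, we then have
$$E_s\le\varepsilon+\delta/q(s).\tag{4}$$
If $\delta=0$, we may take $s=n-k$, which gives the guarantees stated in the abstract.

The quantity $\delta$ measures how often a whole model is poor. In contrast, (1) depends on how often models err on one input. The former can be zero even when the latter is a constant for every input.

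The decoder can also be run on each input separately. This recovers the earlier certificate at any target level $m$.

**Corollary 1.** *Let $d=1$, and suppose that (1) holds for some $m\ge1$. Then $2m\le n-k$, and the decoder with $s=2m$ predicts $y$ with probability one under every attack by at most $m$ clients.*

**Proving tightness:** In the next theorem, a *method* is any randomized procedure. It may know $\mathcal A$, train further models adaptively, and even read the data that the clients present.

**Theorem 2.** *Fix $L$, $m$ and $s$.*

*(a) Let $s\ge2m$ and $0<\kappa<\kappa_{L,\lfloor s/m\rfloor}$. For all large $n$ and $k=n-s$, every method has expected error greater than $\kappa E_s$ on some instance with $m$ malicious clients.*

*(b) Let $s\ge 2m$ and $0<\kappa<\kappa_{2,\,2\lceil s/(2m)\rceil}$. For all large $n$, the same conclusion holds for every $k\le n-s$.*

*(c) Let $s<2m\le n$ and $k\le n-s$. Every method has expected error at least $1/2$ on some instance with $m$ malicious clients and $E_s=0$.*

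By (a), the constant in Theorem 1 cannot be lowered for any $L$, $m$ and $s$. By (b), its order $1+\Theta(\sqrt{m/s})$ is optimal for each subsample size, and its exact value is optimal for each subsample size when $L=2$ and $s/m$ is an even integer. By (c), the condition $s\ge2m$ is necessary.

**Comparing with per-example rules:** A *per-example rule* labels $\mathbf x_t$ using only $\mathbf x_t$, the global models' predictions on $\mathbf x_t$, and randomness. Votes and run-off elections over any fixed family of subsamples are of this kind.

**Theorem 3.** *Let $0<\varepsilon<1/2$, $2m\le n$, and $\bigl(1-\frac m{n-m}\bigr)^k\le2\varepsilon$. The last condition holds whenever $m\ge(n/k)\ln(1/(2\varepsilon))$. Then every per-example rule has expected error at least $1/2$ on some instance with $m$ malicious clients in which every clean global model has error at most $\varepsilon$.*

On the same class of instances, joint decoding has error at most $2\varepsilon$ up to $m=\lfloor(n-k)/2\rfloor$. For fixed $\varepsilon<1/4$ and $k\le n/2$, this is a gain of order $k$ in the security level.

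## 4 Computing the Certified Security Level

Solving (3) directly is infeasible for large $n$. We therefore split the clients into small blocks, decode within each block, and combine the results. The main difficulty is that the attacker may spread its clients unevenly. Each block needs a single answer that is nearly optimal for every possible number of malicious clients in that block.

**Choosing the subsamples:** Let $\mathcal F$ be a family of $a$-element subsets of $[b]$, and let $\tau\ge1$ be an integer. We require that
$$\text{every }U\subseteq[b]\text{ with }|U|<\tau\text{ is disjoint from some }F\in\mathcal F.\tag{5}$$
Form $G=\lfloor n/(b\lceil k/a\rceil)\rfloor$ disjoint *blocks*, each made of $b$ *cells* of $\lceil k/a\rceil$ clients. For each block $i$ and each $F\in\mathcal F$, train a model on $k$ clients at fixed positions in the cells of $F$. Call its observed labeling $P_{i,F}$. This uses $N=G|\mathcal F|$ models. In this section, $s=G\tau$ plays the role of the number of dropouts.

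**Complete algorithm:** Let $\mathrm{dist}(P,P')=\frac1{2d}\sum_t\|P_t-P'_t\|_1$. This is a metric, and $\mathrm{dist}(P,y)=\mathrm{err}(P,y)$ for $y\in[L]^d$.

For a set $U$ of cells, fix a rational number $\lambda_U$ between $12\sqrt{|U|/\tau}$ and $13\sqrt{|U|/\tau}$. For a target error $\varepsilon\ge0$, define the polytope
$$\mathcal K_{i,U}=\{\text{labelings }Y:\ \mathrm{err}(P_{i,F},Y)\le\varepsilon\text{ for all }F\in\mathcal F\text{ disjoint from }U\}.$$

> **Algorithm 1: Block decoding**
>
> **Input:** the labelings $P_{i,F}$ and $\varepsilon$.
>
> 1. For a labeling $Z$, find the least number of cells that meet every $F$ with $\mathrm{dist}(P_{i,F},Z)>2\varepsilon$. Let $\rho_i(Z)$ be the minimum of this number and $\tau$. Among the $N$ observed labelings, choose $Z$ to minimize $\sum_i\rho_i(Z)$.
> 2. For each block $i$, find a labeling $Q_i$ such that $\mathrm{err}(Q_i,Y)\le(1+\lambda_U)\varepsilon$ for all $|U|<\tau/2$ and all $Y\in\mathcal K_{i,U}$.
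> 3. Replace $Q_i$ by $Z$ whenever $\mathrm{dist}(Q_i,Z)>6\varepsilon$.
>
> **Output:** $Z$ and $Q=\frac1G\sum_iQ_i$.

Call a block *weak* if one of its clean models has error greater than $\varepsilon$. Let $W$ be the number of weak blocks. As with certified accuracy in earlier work, $W$ is computed from the clean models and the testing labels. The decoder uses neither $W$ nor $m$.

**Theorem 4.** *Step 2 is always feasible, and Algorithm 1 runs in time polynomial in its input length and $2^b$. If $\tilde m=m+\tau W<s/2$, then every attack by at most $m$ clients leaves*
$$\mathrm{err}(Z,y)\le3\varepsilon\qquad\text{and}\qquad\mathrm{err}(Q,y)\le\Bigl(1+13\sqrt{\tilde m/s}\Bigr)\varepsilon.$$

This certificate is deterministic and applies to the $N$ models that were actually trained.

**Optimal training cost:** The next theorem chooses $\mathcal F$ and shows that no fixed family of subsamples does asymptotically better.

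**Theorem 5.** *(a) For every $\eta\in(0,1)$ there is a constant $K$ with the following property. If $r\ge K$, $k\ge K\ln r$ and $n\ge Kk$, then in time polynomial in $r$ one can construct $\mathcal F$ such that each client joins at most $r$ models and*
$$N\le rn/k,\qquad 2^b\le r^K,\qquad s\ge(1-\eta)\frac nk\ln r.$$
*Suppose also that all but a $\delta$ fraction of the $\binom nk$ clean models have error at most $\varepsilon$. If the clients are placed in the cells uniformly at random, then $\tau W\le(r\delta/\alpha)s$ with probability at least $1-\alpha$.*

*(b) Let $r\ge1$, and fix any family of at most $rn/k$ subsamples. Every rule that sees only these models' predictions has expected error at least $1/2$ on some instance with perfect clean models and at most $\lceil\frac n{2k}(1+\ln r)\rceil$ malicious clients.*

Suppose that $\delta\le\alpha\eta/r$. Then, with probability at least $1-\alpha$, Theorem 4 applies to every
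$$m<(1-3\eta)\frac n{2k}\ln r.$$
For fixed $\eta$, the running time is polynomial. This includes certification of a single input from its label probability: with hard labels, take $d=1$, $\varepsilon=0$ and $\delta=1-p_y$. The security level of a vote stays below $(n/k)\ln2$ however many models are trained, whereas ours grows at the optimal rate.

## 5 Numerical Illustration

The following values come from the theorems and are not experimental results. We take $n=1000$ and $k=10$, as in the MNIST setting of Cao, Jia, and Gong. We *assume* that every clean model has accuracy at least 90%, and use $s=990$.

| Malicious clients | 67 | 130 | 495 |
|---|---|---|---|
| Accuracy certified by (1) | 0 | 0 | 0 |
| Upper limit for per-example rules (Theorem 3) | – | 50% | 50% |
| Accuracy certified by Theorem 1, for any $L$ | 86.3% | 83.9% | 80% |

The last row refers to the full ensemble. The constants in Theorems 4 and 5 are not tuned for a system of this size.

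## 6 Related Work

One line of work certifies votes. It includes bagging (Jia, Cao, and Gong 2021), partition aggregation (Levine and Feizi 2021), finite aggregation (Wang, Levine, and Feizi 2022), run-off elections (Rezaei et al. 2023), and the federated methods cited above. Chen et al. (2022) exploit the fact that one attack must serve all testing examples, as we do. They use it to sharpen the analysis of the vote. We use it to change the predictions, which Theorem 3 shows to be necessary.

A second line relates Byzantine faults to redundancy. Gupta and Vaidya (2020) characterize exact fault tolerance in distributed optimization by stability under the removal of $2m$ agents. Liu, Gupta, and Vaidya (2021) show by exhaustive search that $\varepsilon$-approximate stability gives Euclidean error $2\varepsilon$. This is the closest result to Theorem 1. The threshold $s=2m$, the factor 2, and the mechanism behind Corollary 1 are classification analogues of their arguments. What is new is the optimal factor for every $s/m$, its convergence to one, and an efficient decoder that attains its order.

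Steinke and Steinke (2026) use covering designs and hitting-set scores to evaluate scalar black-box statistics privately. Step 1 of Algorithm 1 adapts their score, and Theorem 5(b) parallels their lower bound. They do not bound the decoding time. Our use of small blocks is modeled on concatenated codes (Forney 1966). The hitting-set estimate in Theorem 5(b) is the standard one (Alon 1990).

Finally, the proof of Theorem 1 is an approximate Helly argument, in the spirit of the dimension-free Euclidean theorems of Adiprasito et al. (2020). Alon, Jin, and Sudakov (2024) determine the exact Helly number of Hamming balls. The expected plurality in (2) also appears in zero-rate list decoding (Blinovsky 1986).

## 7 Conclusion

With joint decoding, $m$ malicious clients cause at most $\kappa_{L,\lfloor s/m\rfloor}$ times the error caused by $s$ dropouts, and this factor is optimal. Block decoding gives a guarantee of the same order in polynomial time, with an asymptotically optimal security level for its training cost.

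For $d>1$, the guarantee requires a batch of unlabeled inputs and controls the total error. It does not protect a designated input. Future work includes reducing the constants in Algorithm 1 and evaluating it empirically.

## A Proof of Theorem 1 and Corollary 1

We first establish the claims about $\kappa_{L,j}$.

**Lemma 1.** *Let $\theta=\max_\ell p_\ell$.*

1. *$\varphi_p(j)$ is nondecreasing in $j$ and tends to $1-\theta$.*
2. *For $j\ge2$, $\varphi_p(j)\ge(1-\theta)\max\{1/2,\,1-j^{-1/2}\}$.*
3. *For $L=2$, $\varphi_p(j)\ge(1-\theta)(1-\beta_j)$, with equality when $p$ is uniform.*

*Proof.* (1) The empirical distribution of $j+1$ draws is the average of its $j+1$ leave-one-out versions. Monotonicity follows because the maximum is convex. The limit follows from the law of large numbers.

For the other parts, let $X_x\sim\mathrm{Bin}(j,x)$. The second derivative of $x\mapsto\mathbb Ef(X_x)$ is $j(j-1)$ times an average of second differences of $f$. So this map is convex when $f$ is convex, and concave when $f$ is concave.

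(2) First, $\varphi_p(j)\ge\varphi_p(2)=\frac12(1-\sum_\ell p_\ell^2)\ge\frac12(1-\theta)$.

Next, put $v=\sqrt j\,(1-2\theta)/2$ and $u=j\theta+v\ge0$. The function $\psi(x)=\mathbb E(X_x-u)_+$ is convex with $\psi(0)=0$, so $\psi(p_\ell)\le p_\ell\psi(\theta)/\theta$. By Cauchy–Schwarz,
$$\psi(\theta)=\tfrac12\bigl(\mathbb E|X_\theta-u|-v\bigr)\le\tfrac12\Bigl(\sqrt{j\theta(1-\theta)+v^2}-v\Bigr)=\frac{\theta\sqrt j}2.$$
Therefore
$$j\,\mathbb E\max_\ell\hat p_\ell\le u+\sum_\ell\psi(p_\ell)\le u+\frac{\sqrt j}2=j\theta+\sqrt j\,(1-\theta),$$
which gives the second bound.

(3) The function $f(x)=\mathbb E\min\{X_x,j-X_x\}/j$ is concave with $f(0)=0$. Since $1-\theta\le1/2$, we get $\varphi_p(j)=f(1-\theta)\ge2(1-\theta)f(1/2)$. De Moivre's formula $\mathbb E|2X_{1/2}-j|=j\beta_j$ gives $f(1/2)=(1-\beta_j)/2$. ∎

**The error bound.** Write $\kappa=\kappa_{L,j}$. We claim that the optimal value in (3) is at most zero, whatever the server observes.

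The objective is a maximum of finitely many affine functions on a compact convex set. By the minimax theorem, it suffices to show that every distribution $\mu$ on explanations satisfies
$$\min_Q\mathbb E_\mu\,\mathrm{err}(Q,z)\le\kappa\,\mathbb E_\mu R(B,z).\tag{6}$$
Let $p_t$ be the law of $z_t$ under $\mu$. The left side of (6) equals $\frac1d\sum_t(1-\max_\ell p_{t,\ell})$.

Draw $(B_1,z^1),\dots,(B_j,z^j)$ independently from $\mu$. Let $\hat p_t$ be the empirical distribution of $z_t^1,\dots,z_t^j$. Since $jm\le s$, some set $T$ of size $s$ contains every $B_i$. For this $T$,
$$\frac1j\sum_iR(B_i,z^i)\ge\frac1j\sum_i\mathrm{err}(h'_T,z^i)=\frac1d\sum_t\bigl(1-\langle h'_{T,t},\hat p_t\rangle\bigr)\ge\frac1d\sum_t\bigl(1-\max_\ell\hat p_{t,\ell}\bigr).$$
Taking expectations gives $\mathbb E_\mu R\ge\frac1d\sum_t\varphi_{p_t}(j)$. Together with (2), this proves (6).

Now let $B$ be a set of $m$ clients that contains the malicious ones. Then $h'_T=h_T$ for all $T\supseteq B$, so $R(B,y)\le E_s$. The claim gives $\mathrm{err}(H(\mathbf C'),y)\le\kappa R(B,y)\le\kappa E_s$. ∎

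**Proof of Corollary 1.** Condition (1) gives $q(m)>1/2$. As $q(m)\le1-m/n$, we have $2m<n$. A union bound gives
$$1-q(2m)\le2-2q(m)<p_y-p_z\le1.$$
Hence $q(2m)>0$, that is, $2m\le n-k$.

Dropping $2m$ clients removes a fraction $1-q(2m)$ of the votes. This is less than the lead of $y$ over every other label. So $h_T=y$ for all $T$, and $E_{2m}=0$ with respect to $y$. Theorem 1 gives error zero. ∎

## B Proof of Theorem 2

**Common construction.** Let $J=\lfloor n/m\rfloor$. Fix disjoint client sets $B_i=\{c_{i,1},\dots,c_{i,m}\}$ for $i\in[J]$. Let $p$ be a distribution on labels with rational entries.

A testing input consists of labels $z_1,\dots,z_J$, an index $\iota\in[m]$, and a serial number. Choose multiplicities so that, on a uniformly random input, the $z_i$ are independent with law $p$, and $\iota$ is uniform and independent of them.

Each client's data is one bit. In *scenario $i$*, the true label of an input is $z_i$, the clients in $B_i$ hold 1, and all others hold 0. The base algorithm is the same in all scenarios. If $S$ contains a client of some $B_i$ holding 1, the model predicts $z_i$ for the least such $i$. Otherwise it uses a default prediction, specified below.

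In scenario $i$, the clients in $B_i$ turn malicious and act as if they held 0. The $J$ attacked scenarios are then identical to any method. On each input, any prediction is wrong in at least a fraction $1-\max_\ell\frac1J|\{i:z_i=\ell\}|$ of the scenarios. So in some scenario the expected error is at least $\varphi_p(J)$. By Lemma 1, this tends to $1-\max_\ell p_\ell$ as $n\to\infty$. It remains to bound $E_s$ in each scenario $i$.

**Part (a).** Let $j=\lfloor s/m\rfloor$. By continuity, choose a rational $p$ with $1-\max_\ell p_\ell>\kappa\varphi_p(j)$. The default prediction on $S$ is the most frequent label among the $z_{i'}$ with $B_{i'}\cap S=\emptyset$, with ties going to the smallest label.

Since $k=n-s$, the vote $h_T$ is the single model trained on $\mathbf C\setminus T$. If $B_i\not\subseteq T$, its error is zero. Otherwise it is the plurality of $j'\le j$ of the labels, one of which is $z_i$. By symmetry among these labels, its error is $\varphi_p(j')\le\varphi_p(j)$.

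Thus $E_s\le\varphi_p(j)$, and $\varphi_p(J)>\kappa E_s$ for large $n$.

**Part (b).** Use two labels, written $\pm1$, and let $p$ be uniform on them. On a given input, put $v_c=z_{i'}$ if $c=c_{i',\iota}$ for some $i'$, and $v_c=0$ otherwise. Define
$$u_S=\frac k{n-s}\sum_{c\in\mathbf C}v_c-\sum_{c\in S}v_c.$$
The default prediction gives probability $(1+\gamma u_S)/2$ to the label $+1$. Here $\gamma>0$ is small enough that $\gamma|u_S|<k/(n-s)$ always holds.

Suppose first that $B_i\not\subseteq T$. At least a fraction $k/(n-s)$ of the subsamples disjoint from $T$ meet $B_i$ and predict $z_i$ with certainty. They outweigh all default predictions, so $h_T$ has error zero.

Suppose next that $B_i\subseteq T$. The average of $u_S$ over the subsamples disjoint from $T$ is $\frac k{n-s}\sum_{c\in T}v_c$. So $h_T$ is the majority of the $z_{i'}$ with $c_{i',\iota}\in T$. Let $j_\iota$ be the number of these labels. They include $z_i$, and $\sum_\iota j_\iota\le s$. By symmetry, the error of $h_T$ is $\frac1m\sum_\iota\varphi_p(j_\iota)$.

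Let $\Phi$ be the piecewise linear function with $\Phi(2e)=(1-\beta_{2e})/2$ for integers $e\ge0$. The differences $\beta_{2e}-\beta_{2e+2}=\beta_{2e}/(2e+2)$ are positive and decreasing, so $\Phi$ is increasing and concave. Lemma 1 gives $\varphi_p(j')=\Phi(2\lfloor j'/2\rfloor)\le\Phi(j')$. With $j^*=2\lceil s/(2m)\rceil$, Jensen's inequality gives
$$E_s\le\Phi(s/m)\le\Phi(j^*)=\frac1{2\kappa_{2,j^*}}.$$
Since $\varphi_p(J)\to1/2$, the claim follows.

**Part (c).** Use only scenarios 1 and 2, and one input with $(z_1,z_2)=(+1,-1)$. Define the default prediction as in (b), but with
$$u_S=\mathbb I(S\cap B_2\ne\emptyset)-\mathbb I(S\cap B_1\ne\emptyset).$$
Consider scenario 1. If $B_1\not\subseteq T$, then $h_T=+1$ as in (b). If $B_1\subseteq T$, then $B_2\not\subseteq T$ because $s<2m$. The average of $u_S$ is then positive, and again $h_T=+1$.

Scenario 2 is symmetric. So $E_s=0$ in both scenarios, and every method errs with probability at least $1/2$ in one of them. ∎

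## C Proof of Theorem 3

Since the base algorithm is arbitrary, it suffices to specify the clean and attacked predictions. We construct a random instance with $d=4\binom{n-m}m$ fixed inputs.

Choose the malicious set $B$ uniformly among sets of size $m$. Then choose a uniform bijection between the inputs and the triples $(B',\xi,\ell)$, where $B'\subseteq\mathbf C\setminus B$ has size $m$ and $\xi,\ell\in\{1,2\}$. The true label of the input is $\ell$.

The clean model on $S$ predicts $\xi$ if $S$ avoids $B\cup B'$, and predicts $\ell$ otherwise. If $S$ meets $B$, its error is zero. If not, its error is
$$\frac12\cdot\frac{\binom{n-m-k}m}{\binom{n-m}m}=\frac12\cdot\frac{\binom{n-2m}k}{\binom{n-m}k}\le\frac12\Bigl(1-\frac m{n-m}\Bigr)^k\le\varepsilon.$$

The attacker changes the models that meet $B$. Such a model predicts $3-\ell$ if $S$ avoids $B'$, and predicts 1 otherwise. Put $U_\ell=B$ and $U_{3-\ell}=B'$. The observed prediction of the model on $S$ is then

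- $\xi$, if $S$ avoids both $U_1$ and $U_2$;
- $2$, if $S$ meets $U_1$ and avoids $U_2$;
- $1$, if $S$ meets $U_2$.

So all predictions on a given input are determined by $(U_1,U_2,\xi)$.

For a fixed input, $(B,B')$ is a uniform ordered pair of disjoint $m$-sets, independent of the uniform pair $(\xi,\ell)$. Hence $(U_1,U_2,\xi)$ is independent of $\ell$. A per-example rule therefore errs on each input with probability at least $1/2$. By averaging, some fixed instance has expected error at least $1/2$. ∎

## D Proof of Theorem 4

We need a weighted form of Lemma 1.

**Lemma 2.** *Let $V_1,\dots,V_\nu$ be independent random probability vectors. Let $w_1,\dots,w_\nu\ge0$ sum to one. Put $\hat p=\sum_ew_eV_e$, $p=\mathbb E\hat p$ and $\omega=\|w\|_2$. Then*
$$1-\mathbb E\max_\ell\hat p_\ell\ge(1-3\omega)\bigl(1-\max_\ell p_\ell\bigr).$$

*Proof.* Assume that $p_1=\theta$ is the largest entry of $p$. We show that $\mathbb E\max_\ell\hat p_\ell-\theta\le3\omega(1-\theta)$.

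If $\theta\le2/3$, independence gives $\mathbb E\|\hat p-p\|_2^2\le\omega^2$. Hence
$$\mathbb E\max_\ell\hat p_\ell-\theta\le\mathbb E\|\hat p-p\|_2\le\omega\le3\omega(1-\theta).$$

If $\theta>2/3$, put $D=\theta-\hat p_1$. Then $1-2\hat p_1\le2D-\frac13\le3D^2$, so
$$\max_\ell\hat p_\ell\le\max\{\hat p_1,1-\hat p_1\}\le\hat p_1+3D^2.$$
Finally, since $w_e\le\omega$,
$$\mathbb ED^2=\sum_ew_e^2\,\mathrm{Var}(V_{e,1})\le\sum_ew_e^2\,\mathbb E(1-V_{e,1})\le\omega(1-\theta).\qquad∎$$

The next lemma shows that Step 2 is feasible. Its proof samples explanations with small sets $U$ more densely than those with large ones.

**Lemma 3.** *For any observed labelings in a block $i$, there is a labeling $Q$ such that*
$$\mathrm{err}(Q,Y)\le\bigl(1+12\sqrt{|U|/\tau}\bigr)\varepsilon\qquad\text{for all }|U|<\tau/2\text{ and all }Y\in\mathcal K_{i,U}.$$

*Proof.* By linearity, it suffices to consider the finitely many pairs $(U,Y)$ in which $Y$ is a vertex of $\mathcal K_{i,U}$. If there are none, any $Q$ works.

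Fix $\gamma\in(0,1/2)$ and put $u(U)=\max\{\sqrt{|U|/\tau},\gamma\}$. Then $u(U)^2<1/2$ and $|U|\le\tau u(U)^2$. We prove the bound with $u(U)$ in place of $\sqrt{|U|/\tau}$. The lemma then follows by compactness as $\gamma\to0$.

Let $\mu$ be a distribution on the pairs. Put $\bar u=\mathbb E_\mu u(U)$, $p_t=\mathbb E_\mu Y_t$, and
$$e^*=\min_Q\mathbb E_\mu\,\mathrm{err}(Q,Y)=\frac1d\sum_t\bigl(1-\max_\ell p_{t,\ell}\bigr).$$
By the minimax theorem, it suffices to show that $e^*\le(1+12\bar u)\varepsilon$.

*Case 1: $\bar u>1/12$.* Draw $(U,Y)$ and $(U',Y')$ independently from $\mu$. By (5), some model $P$ of the block avoids $U\cup U'$. The function $\mathrm{err}$ obeys the triangle inequality, because it is the probability that independently drawn labels differ. So
$$\mathrm{err}(Y',Y)\le\mathrm{err}(P,Y')+\mathrm{err}(P,Y)\le2\varepsilon.$$
Taking $Q=\mathbb EY'$ gives $e^*\le2\varepsilon\le(1+12\bar u)\varepsilon$.

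*Case 2: $\bar u\le1/12$.* Arrange the pairs along $[0,1)$ in nonincreasing order of $u$, giving each a half-open interval whose length is its probability. Then $u$ is a nonincreasing step function with integral $\bar u$.

Cut $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_\nu$ as follows. If $u$ has value $u_e$ at the left endpoint of $I_e$, give $I_e$ the length $w_e=2\bar u\,u_e$. The last interval is truncated at 1. The process ends because $u\ge\gamma$.

For $e\ge2$, we have $u\ge u_e$ on $I_{e-1}$, and $w_{e-1}\ge2\bar u\,u_e$. Thus $2\bar u\,u_e^2\le\int_{I_{e-1}}u$. Summing gives $\sum_{e\ge2}u_e^2\le1/2$. Since $u_1^2<1/2$, we obtain
$$\sum_eu_e^2<1\qquad\text{and}\qquad\|w\|_2\le2\bar u.$$

Independently choose a uniform point in each $I_e$, and let $(U_e,Y^e)$ be the pair at that point. Every outcome satisfies $\sum_e|U_e|\le\tau\sum_eu_e^2<\tau$. By (5), some model $P$ avoids all the $U_e$. With $\hat p_t=\sum_ew_eY_t^e$, we get
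$$\varepsilon\ge\sum_ew_e\,\mathrm{err}(P,Y^e)\ge\frac1d\sum_t\bigl(1-\max_\ell\hat p_{t,\ell}\bigr).$$
Also $\mathbb E\hat p_t=p_t$. Taking expectations and applying Lemma 2 gives $\varepsilon\ge(1-6\bar u)e^*$. As $6\bar u\le1/2$, it follows that $e^*\le(1+12\bar u)\varepsilon$. ∎

**Running time.** Step 1 enumerates $2^b$ cell sets for each block and each of the $N$ candidates.

In Step 2, first discard the empty polytopes. For each remaining $U$, the maximum of $\mathrm{err}(Q_i,Y)$ over $Y\in\mathcal K_{i,U}$ is a linear program whose objective depends affinely on $Q_i$. By duality, an upper bound on this maximum is a system of linear constraints in $Q_i$ and dual variables. So Step 2 is one linear feasibility problem per block, of size polynomial in $2^b$ and the input length.

**Accuracy of $Z$.** Let $U_i$ be the set of cells in block $i$ that contain a malicious client. Put $m_i=\tau$ if the block is weak, and $m_i=\min\{|U_i|,\tau\}$ otherwise. Then $\sum_im_i\le\tilde m<G\tau/2$. If $m_i<\tau$, every model of block $i$ that avoids $U_i$ has error at most $\varepsilon$.

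Some block has $m_i<\tau$. By (5), some observed labeling $Z_0$ therefore has error at most $\varepsilon$. The triangle inequality gives $\rho_i(Z_0)\le m_i$ for every $i$. By the choice of $Z$,
$$\sum_i\bigl(\rho_i(Z)+m_i\bigr)\le2\tilde m<G\tau.$$
So $\rho_i(Z)+m_i<\tau$ for some $i$. By (5), a model of this block avoids both $U_i$ and the cell set that defines $\rho_i(Z)$. That model is within $\varepsilon$ of $y$ and within $2\varepsilon$ of $Z$. Hence $\mathrm{err}(Z,y)\le3\varepsilon$.

**Accuracy of $Q$.** A labeling replaced in Step 3 had error greater than $3\varepsilon$, so the replacement does not increase its error. After Step 3, every $Q_i$ has error at most $9\varepsilon$. We claim that
$$\mathrm{err}(Q_i,y)\le\bigl(1+13\sqrt{m_i/\tau}\bigr)\varepsilon\qquad\text{for every }i.$$
If $m_i<\tau/2$, then $|U_i|=m_i$ and $y\in\mathcal K_{i,U_i}$, so the claim follows from Step 2. If $m_i\ge\tau/2$, it follows from $9\le1+13/\sqrt2$.

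Averaging over the blocks and using the concavity of the square root gives $\mathrm{err}(Q,y)\le(1+13\sqrt{\tilde m/s})\varepsilon$. ∎

## E Proof of Theorem 5

**Part (a).** Fix an integer $c>3/\eta$. Put $a=\lfloor(c-3)\ln r\rfloor$, $b=ca$ and $\tau=a+1$. A uniform $a$-subset of $[b]$ avoids a given $a$-subset with probability
$$\pi=\prod_{e=0}^{a-1}\Bigl(1-\frac a{b-e}\Bigr)\ge\Bigl(1-\frac1{c-1}\Bigr)^a\ge\exp\Bigl(-\frac a{c-2}\Bigr)\ge r^{-(c-3)/(c-2)}.$$

Build $\mathcal F$ greedily. At each step, add an $a$-subset that avoids at least a fraction $\pi$ of the $a$-subsets not yet avoided. One exists by averaging. After $\lceil b/\pi\rceil$ steps, at most $2^b\exp(-b)<1$ subsets remain. So (5) holds, and
$$|\mathcal F|\le1+c^2(\ln r)\,r^{(c-3)/(c-2)}\le r$$
once $K$ is large. Since $2^b\le r^{c^2}$, the construction takes time polynomial in $r$.

Each client lies in at most one block, so it joins at most $r$ models. Counting incidences gives $N\le rn/k$.

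Next, we have $b\lceil k/a\rceil\le c(k+a)$, $a\le ck/K$ and $n/k\ge K$. Therefore
$$s=G\tau\ge\Bigl(\frac n{c(k+a)}-1\Bigr)(c-3)\ln r\ge\Bigl(\frac{1-3/c}{1+c/K}-\frac cK\Bigr)\frac nk\ln r.$$
The factor in parentheses on the right is at least $1-\eta$ for large $K$.

Under random placement, each trained subsample is uniform among all $\binom nk$ subsamples. A union bound shows that a block is weak with probability at most $r\delta$. By Markov's inequality, $W\le Gr\delta/\alpha$ with probability at least $1-\alpha$. Multiplying by $\tau$ gives the claim.

**Part (b).** We first find a set of at most $(n/k)(1+\ln r)$ clients that meets every subsample in the family. If $\ln r\ge k$, take all clients. Otherwise, select each client independently with probability $(\ln r)/k$, and add one client from each subsample that was missed. A subsample is missed with probability at most $1/r$. The expected size is thus at most $(n/k)\ln r+n/k$, so such a set exists.

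Split this set into $B_1$ and $B_2$, each of size at most $\lceil\frac n{2k}(1+\ln r)\rceil$. Consider the observation in which a model predicts 1 if it avoids $B_1$, and predicts 2 otherwise.

If the true label and all clean predictions are 1, the clients in $B_1$ can produce this observation. If they are all 2, the clients in $B_2$ can produce it, because every subsample that avoids $B_1$ meets $B_2$. Every rule errs with probability at least $1/2$ in one of these two instances. ∎
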